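\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tikz}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Inf}{\mathbf{Inf}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Sd}{\mathbf{Sd}}
\newcommand{\Psd}{\mathbf{Psd}}
\newcommand{\Ex}{\mathbf{Ex}}
\newcommand{\Bc}{\mathbf{Bc}}
\newcommand{\True}{\mathbf{T}}
\newcommand{\Cons}{\mathbf{Cons}}
\newcommand{\Dec}{\mathbf{Dec}}
\newcommand{\NU}{\mathbf{NU}}
\newcommand{\Caut}{\mathbf{Caut}}
\newcommand{\CautTar}{\mathbf{Caut}_{\mathbf{Tar}}}
\newcommand{\CautFin}{\mathbf{Caut}_{\mathbf{Fin}}}
\newcommand{\CautInf}{\mathbf{Caut}_{\infty}}
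\newcommand{\Mon}{\mathbf{Mon}}
\newcommand{\DMon}{\mathbf{Mon}^{d}}
\newcommand{\BMon}{\mathbf{Mon}^{\&}}
\newcommand{\SMon}{\mathbf{SMon}}
\newcommand{\DSMon}{\mathbf{SMon}^{d}}
\newcommand{\BSMon}{\mathbf{SMon}^{\&}}
\newcommand{\WMon}{\mathbf{WMon}}
\newcommand{\DWMon}{\mathbf{WMon}^{d}}
\newcommand{\BWMon}{\mathbf{WMon}^{\&}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\ngt}{\mathrm{neg}}
\newcommand{\content}{\mathrm{content}}
\newcommand{\pre}{\sqsubseteq}
\newcommand{\ppre}{\sqsubset}

\title{Semantic Conservativeness Does Not Restrict\\
Behaviorally Correct Learning from Informants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In inductive inference, a computable learner receives data about a recursively
enumerable language and answers with a sequence of hypotheses. An informant
eventually tells the learner, for every number, whether it belongs to the
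language. Learning is behaviorally correct if all but finitely many hypotheses
describe the language. Mohrin showed that such learners can be made consistent
and weakly monotone. He conjectured that dual weak monotonicity, in contrast,
costs learning power.

We refute this conjecture. Every class that is behaviorally correctly learnable
from informants has a full-information learner which, on every informant,
agrees with the data and changes its conjectured language only when the data
contradict it. This learner is weakly monotone, dual weakly monotone, decisive
and non-U-shaped at the same time. Mohrin's second conjecture, that combined
weakly monotone learners can be made consistent, follows. If consistency is
dropped, the learner can be made set-driven. One cannot always have both: some
explanatorily learnable class of recursive languages has no consistent,
partially set-driven learner that is dual weakly monotone or non-U-shaped.
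We also show that target cautious and cautious learners are equally powerful in
this setting. Together with known results, this determines all pairwise
relations among sixteen restrictions for full-information learners.
\end{abstract}

\section{Introduction}

\emph{Language learning in the limit} goes back to Gold \cite{Gol67}. A
\emph{learner} is an algorithm that reads a growing amount of data about an
unknown recursively enumerable (r.e.) set and keeps proposing programs that
enumerate it. The data come from a \emph{text}, which lists the elements of the
set, or from an \emph{informant} ($\Inf$), which lists non-elements as well. In
\emph{explanatory} learning ($\Ex$), the learner has to settle on one correct
program. In \emph{behaviorally correct} learning ($\Bc$), it may change its
program forever, provided that almost all of its programs are correct.

\emph{Learning restrictions} describe how hypotheses may evolve. Two of the most
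basic ones are \emph{consistency}, which forbids hypotheses that contradict the
data, and \emph{semantic conservativeness}, which forbids giving up a language
that the data do not contradict. The latter has two halves. While a hypothesis
fits the data, a \emph{weakly monotone} learner ($\WMon$) does not remove
elements from it, and a \emph{dual weakly monotone} learner ($\DWMon$) does not
add any. Semantic conservativeness is therefore also called \emph{combined weak
monotonicity} ($\BWMon$).

Mohrin \cite{Moh22} mapped seven of the nine monotonicity restrictions for
$\Bc$-learning from informants. At the top of his map is the normal form
\[
  [\Inf\G\Bc]=[\tau(\Cons)\Inf\G\WMon\Bc]
\]
\cite[Theorem~5.1]{Moh22}. Here $\G$ denotes full-information learners, and
$\tau(\cdot)$ marks restrictions that hold on every informant. The two missing
restrictions are $\DWMon$ and $\BWMon$. He conjectured that $\DWMon$ is a proper
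restriction and that $\BWMon$-learners can be made globally consistent
\cite[Conjectures~7.1 and~7.2]{Moh22}. He also left open the positions of
decisive ($\Dec$) and non-U-shaped ($\NU$) learning, and the relations among the
variants of cautiousness.

\subsection{Contributions}

Our main result adds the dual half to Mohrin's normal form:
\[
  [\Inf\G\Bc]=[\tau(\Cons\,\BWMon\Dec)\Inf\G\Bc]
\]
(see Theorem~\ref{thm:main}). This refutes the first conjecture and proves the
second. The core of the proof is a priority construction that splits the binary
tree into uniformly r.e.\ paths, such that every language learned by a given
learner is one of the paths (see Theorem~\ref{thm:coherent}).

We then determine which parts of this normal form remain available to
\emph{set-driven} ($\Sd$) and \emph{partially set-driven} ($\Psd$) learners,
which do not see the order of the data.
\begin{itemize}[noitemsep]
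  \item Set-driven learners keep full power when they are globally semantically
  conservative and decisive (see Theorem~\ref{thm:sd}).
  \item They keep full power when they are globally consistent and weakly
  monotone (see Theorem~\ref{thm:sdwmon}).
  \item Consistent partially set-driven learners lose power under each of
  $\DWMon$, $\BWMon$, $\Dec$ and $\NU$, even if these restrictions and
  consistency are required only on target languages (see Theorem~\ref{thm:sep}).
\end{itemize}
So any two of consistency, semantic conservativeness and set-drivenness can be
assumed, but not all three.

Finally, target cautious learners can be made globally cautious (see
Theorem~\ref{thm:caut}). We obtain the complete map of the fourteen restrictions
considered in \cite{Moh22}, together with $\Dec$ and $\NU$ (see
Figure~\ref{fig:map} and Theorem~\ref{thm:map}).

\begin{figure}[ht]
\centering
\begin{tikzpicture}[every node/.style={draw=gray,rounded corners,inner sep=5pt}]
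  \node (top)  at (0,0)
     {$\True$\quad$\Cons$\quad$\WMon$\quad$\DWMon$\quad$\BWMon$\quad$\Dec$\quad$\NU$};
  \node (mon)  at (-4,-1.4)   {$\Mon$};
  \node (dmon) at (-1.4,-1.4) {$\DMon$};
  \node (fin)  at (1.4,-1.4)  {$\CautFin$};
  \node (inf)  at (4,-1.4)    {$\CautInf$};
  \node (bmon) at (-2.7,-2.7) {$\BMon$};
  \node (caut) at (2.7,-2.7)  {$\Caut$\quad$\CautTar$};
  \node (ds)   at (-2.7,-4)   {$\DSMon$};
  \node (s)    at (0.6,-4)    {$\SMon$};
  \node (bs)   at (-1,-5.3)   {$\BSMon$};
  \draw (top)--(mon) (top)--(dmon) (top)--(fin) (top)--(inf)
        (mon)--(bmon) (dmon)--(bmon) (fin)--(caut) (inf)--(caut)
        (bmon)--(ds) (bmon)--(s) (caut)--(s) (ds)--(bs) (s)--(bs);
\end{tikzpicture}
\caption{The classes $[\Inf\G\delta\Bc]$. Restrictions in one box have the same
power, and lines are proper inclusions from bottom to top. The only other
inclusions are those implied by transitivity.}
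\label{fig:map}
\end{figure}

\subsection{Related work}

The closest work is \cite{Moh22}, whose separations of monotonicity restrictions
adapt those of Lange and Zeugmann \cite{LZ94} for indexed families. Aschenbach,
K\"otzing and Seidel \cite{AKS18} showed that \emph{explanatory} learners from
informants can be made conservative and strongly decisive. That result concerns
learners that converge syntactically, and $[\Inf\G\Ex]$ is a proper subset of
$[\Inf\G\Bc]$. Fulk, Jain and Osherson \cite{FJO94} showed that decisiveness does
not restrict $\Bc$-learning of total recursive functions. Our targets need not be
recursive.

For texts the picture is different. There, $\Bc$-learning can require U-shapes
\cite{FJO94,BCMSW08}, and Dosko\v{c} and K\"otzing \cite{DK22} showed that
cautious, weakly monotone and semantically conservative $\Bc$-learners are equally
powerful. They also showed that semantically conservative text learners can be
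made set-driven \cite{DK21}, and compared the variants of cautiousness for texts
\cite{DK20}. K\"otzing, Schirneck and Seidel \cite{KSS17} studied consistency as a
normal form for semantic learning from texts.

We borrow three techniques. The reduction to canonical informants is from
\cite{AKS18}. Our consistent learners use the cut-off enumerations and the
\emph{poisoning} of \cite{Moh22}, where poisoning is also proposed as an approach
to the second conjecture. In Theorem~\ref{thm:coherent}, we guess which strings
act infinitely often in the usual manner of infinite injury arguments
\cite{Soa87}.

\section{Preliminaries}

Our notation follows \cite{Moh22}; for computability theory, see \cite{Rog87}. A
\emph{language} is an r.e.\ subset of $\N$, and $e$ is a \emph{label} for the
$e$-th language $W_e$. A family $(H_u)$ is \emph{uniformly r.e.} if a label for
$H_u$ can be computed from $u$. In this case, $H_u^t$ denotes the finite set of
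elements enumerated into $H_u$ within $t$ steps. We write $\pre$ for the prefix
relation and $\ppre$ for the proper prefix relation.

\subsection{Informants}

For $D\subseteq\N\times\{0,1\}$, let $\pos(D)=\{x\mid(x,1)\in D\}$ and
$\ngt(D)=\{x\mid(x,0)\in D\}$. A set $X$ is \emph{consistent} with $D$ if
$\pos(D)\subseteq X$ and $\ngt(D)\cap X=\emptyset$. A \emph{sample} is a finite
$D$ with $\pos(D)\cap\ngt(D)=\emptyset$. These notions apply to a sequence through
its range, which we denote by $\content$. An \emph{informant} for $L\subseteq\N$
is a function $I\colon\N\to\N\times\{0,1\}$ with $\pos(I)=L$ and
$\ngt(I)=\N\setminus L$. The sequence of its first $t$ values is $I[t]$. It is
\emph{canonical} if, for every $x$, the first component of $I(x)$ is $x$.

The letters $u,v,w$ denote binary strings. We identify $u$ with the sequence
$(0,u(0)),\dots,\allowbreak(|u|-1,u(|u|-1))$ and with the corresponding sample.
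We also identify a set $X$ with its characteristic sequence. Thus $X[n]$ is a
string of length $n$, and $u\pre X$ says that $X$ is consistent with $u$. For a
sample $D$, let $c(D)$ be the longest string contained in $D$.

\subsection{Interaction operators}

A \emph{learner} is a partial computable function $h$. On an informant $I$, its
hypothesis $p(t)$ at time $t$ depends on the interaction operator. It is
\[
  h(I[t])\ \text{ for }\G,\qquad
  h(\content(I[t]),t)\ \text{ for }\Psd,\qquad
  h(\content(I[t]))\ \text{ for }\Sd .
\]
Every $\Sd$-learner can be viewed as a $\Psd$-learner, and every $\Psd$-learner as
a $\G$-learner.

\subsection{Learning restrictions}

Let $p$ be a hypothesis sequence on an informant $I$ for $L$, and write
$P_t=W_{p(t)}$. Then $\Bc$ holds if $P_t=L$ for all but finitely many $t$, and
$\Ex$ holds if, in addition, $p$ is eventually constant. Each of the following
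restrictions requires its condition for all $r\le s\le t$.
\[
\begin{array}{ll}
\Cons    & P_t\text{ is consistent with }I[t],\\
\SMon    & P_s\subseteq P_t,\\
\DSMon   & P_s\supseteq P_t,\\
\Mon     & P_s\cap L\subseteq P_t,\\
\DMon    & P_t\setminus L\subseteq P_s,\\
\WMon    & \text{if }P_s\text{ is consistent with }I[t],\text{ then }P_s\subseteq P_t,\\
\DWMon   & \text{if }P_s\text{ is consistent with }I[t],\text{ then }P_s\supseteq P_t,\\
\Caut    & P_t\text{ is not a proper subset of }P_s,\\
\CautTar & L\text{ is not a proper subset of }P_s,\\
\CautFin & \text{if }P_t\subsetneq P_s,\text{ then }P_t\text{ is infinite},\\
\CautInf & \text{if }P_t\subsetneq P_s,\text{ then }P_t\text{ is finite},\\
\Dec     & \text{if }P_r=P_t,\text{ then }P_s=P_r,\\
\NU      & \text{if }P_r=P_t=L,\text{ then }P_s=L.
\end{array}
\]
The restrictions $\BSMon$, $\BMon$ and $\BWMon$ are the conjunctions of the
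respective classic and dual versions, and $\True$ always holds. Note that $\Dec$
implies $\NU$, and that $\Caut$ and $\Bc$ together imply $\CautTar$. For the
origins of these notions, see \cite{Moh22,AKS18}.

Juxtaposition of restrictions means conjunction. A class $\La$ of languages lies
in $[\tau(\alpha)\Inf\beta\delta]$ if some $\beta$-learner satisfies $\delta$ on
all informants for members of $\La$, and satisfies $\alpha$ \emph{globally}, that
is, on all informants for all subsets of $\N$. On these informants, all its
hypotheses must be defined. We omit $\tau(\True)$.

\section{General observations}

It is convenient to work with families of languages indexed by strings. We say
that such a family $(H_u)$ \emph{learns} $L$ if $H_{L[n]}=L$ for all but finitely
many $n$. The \emph{family of} a $\G$-learner $h$ is given by $H_u=W_{h(u)}$,
where $H_u=\emptyset$ if $h(u)$ is undefined. It is uniformly r.e., and it learns
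every language that $h$ $\Bc$-learns. The way back is the reduction of
\cite{AKS18}.

\begin{lemma}\label{lem:family}
Let $(A_u)$ be uniformly r.e. There is a total $\Sd$-learner $g_A$ with
$W_{g_A(D)}=A_{c(D)}$ for all samples $D$. It $\Bc$-learns every language that
$(A_u)$ learns.
\end{lemma}
\begin{proof}
The map $c$ is computable. On an informant $I$ for a set $L$, the strings
$c(\content(I[t]))$ are prefixes of $L$ whose lengths are non-decreasing and
unbounded.
\end{proof}

The next notion expresses consistency and semantic conservativeness on canonical
informants.

\begin{definition}
A family $(A_u)$ is \emph{coherent} if, for all strings $u$ and $v$,
\[
  u\pre A_u
  \qquad\text{and}\qquad
  u\pre v\pre A_u\ \Rightarrow\ A_v=A_u .
\]
\end{definition}

Intuitively, a coherent family splits the binary tree into infinite paths, and it
assigns to each string the path on which it lies. Such a family learns $L$ as soon
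as $A_u=L$ for a single $u$.

\begin{lemma}\label{lem:coherent}
If $(A_u)$ is uniformly r.e.\ and coherent, then $g_A$ is globally $\BWMon$ and
globally $\Dec$.
\end{lemma}
\begin{proof}
Fix an informant $I$, let $u_t=c(\content(I[t]))$, and let $r\le s\le t$. If
$A_{u_s}$ is consistent with $I[t]$, then $u_s\pre u_t\pre A_{u_s}$, so
$A_{u_t}=A_{u_s}$. If $A_{u_r}=A_{u_t}$, then $u_r\pre u_s\pre u_t\pre A_{u_r}$,
so $A_{u_s}=A_{u_r}$.
\end{proof}

\section{Cautiousness}

All variants of cautiousness are proper restrictions \cite[Chapter~4]{Moh22}. In
this section we compare them with each other. We begin with the only collapse.

\begin{theorem}\label{thm:caut}
We have $[\Inf\G\CautTar\Bc]=[\Inf\G\Caut\Bc]=[\tau(\Caut)\Inf\Sd\Bc]$.
\end{theorem}
\begin{proof}
The inclusions from right to left are immediate. Let $(H_u)$ be the family of an
$\Inf\G\CautTar\Bc$-learner for $\La$. We construct a uniformly r.e.\ family
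$(C_u)$ that learns all members of $\La$ and has no $v\pre u$ with
$C_u\subsetneq C_v$. Then $g_C$ is globally cautious, and
Lemma~\ref{lem:family} finishes the proof.

Let $C_u^0=\pos(u)$. By recursion on $|u|$, call $u$ \emph{free at stage $s$} if
no $v\ppre u$ that is free at stage $s$ has $\pos(u)\subseteq C_v^s$. The
\emph{candidates} for $u$ at stage $s$ are the sets $C_v^s$ with $v\pre u$ and, if
$u$ is free at stage $s$, the set $H_u^s$. Among the candidates that contain
$C_u^s$, let $C_u^{s+1}$ be the first one of maximal cardinality. Put
$C_u=\bigcup_sC_u^s$.

By induction on $|u|$, the status of $u$ is the same at all large stages. Call $u$
\emph{free} if it is free at these stages. Then $u$ is free if and only if no free
$v\ppre u$ has $\pos(u)\subseteq C_v$. We observe three facts.
\begin{enumerate}[label=(C\arabic*),noitemsep]
  \item If $C_u$ is infinite, then $C_u=C_v=H_v$ for some free $v\pre u$.
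  \item If $C_u$ is finite, then it is not a proper subset of any $C_v$ with
  $v\pre u$. If $u$ is also free, it is not a proper subset of $H_u$.
  \item At most one free $v\pre u$ has $\pos(u)\subseteq C_v$.
\end{enumerate}
For (C1), note that $C_u^s$ grows infinitely often. Either it infinitely often
copies the same $v\ppre u$, so that $C_u=C_v$ and induction applies, or it
infinitely often copies $H_u^s$, so that $u$ is free and $C_u=H_u$. If (C2)
failed, some candidate would properly contain $C_u$ at a large stage and force it
to grow. For (C3), the longer of two such strings would not be free.

Suppose $v\pre u$ and $C_u\subsetneq C_v$. By (C2), both sets are infinite. By
(C1), each is the set of a free prefix of $u$. Both contain $\pos(u)$, so they are
equal by (C3), a contradiction.

Now let $L\in\La$. Only finitely many $v\pre L$ have $H_v\ne L$, and by target
cautiousness each such $H_v$ misses an element of $L$. Hence there is $n_1$ such
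that $H_{L[n]}=L$ for $n\ge n_1$, and such that every $H_v$ with $v\pre L$ that
contains $\pos(L[n_1])$ equals $L$. Each $C_{L[n]}^s$ contains $\pos(L[n])$ and
has the form $\pos(v)$ or $H_v^t$ with $v\pre L$. Therefore $C_{L[n]}\subseteq L$
for $n\ge n_1$. It suffices to find one $v\pre L$ with $C_v=L$, since the previous
paragraph then gives $C_{L[n]}=L$ for all large $n$. If $L$ is finite, every long
prefix will do. Let $L$ be infinite.

\paragraph{Case 1: some $u=L[n]$ with $n\ge n_1$ is free.}
We have $C_u\subseteq L=H_u$, so $C_u$ is infinite by (C2). Then (C1) and (C3)
give $C_u=H_u=L$.

\paragraph{Case 2: no such prefix is free.}
For every $n\ge n_1$, one of the finitely many free $v\pre L$ has
$\pos(L[n])\subseteq C_v$. Hence $L\subseteq C_v$ for one of them. By (C1), we have
$C_v=H_w$ for some $w\pre L$, and target cautiousness gives $C_v=L$.
\end{proof}

The remaining relations follow from simple classes. The first two appear in
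\cite{Moh22}. The third uses the same three-step argument as the separations of
$\Mon$ and $\DMon$ in \cite{LZ94,Moh22}.

\begin{lemma}\label{lem:examples}
Each of the following is non-empty.
\begin{enumerate}[label=(\roman*),noitemsep]
  \item $[\Inf\G\DSMon\CautFin\Bc]\setminus[\Inf\G\CautInf\Bc]$.
  \item $[\Inf\G\DSMon\CautInf\Bc]\setminus[\Inf\G\CautFin\Bc]$.
  \item $[\Inf\G\Caut\Bc]\setminus([\Inf\G\Mon\Bc]\cup[\Inf\G\DMon\Bc])$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Take the cofinite sets. On input $\sigma$, conjecture
$\N\setminus\ngt(\sigma)$. These hypotheses are infinite and decreasing. Any
learner for the class conjectures $\N$ on some $1^n$, and it later descends to an
infinite set on the target $1^n01^\infty$.

(ii) Take $\N$ and all sets $1^n0^\infty$. Conjecture $\N$ until negative data
appear, and $\{x\mid x<\min\ngt(\sigma)\}$ afterwards. These hypotheses decrease,
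and all except $\N$ are finite. Any learner for the class conjectures $\N$ on some
$1^n$, and it later descends to a finite set on the target $1^n0^\infty$.

(iii) For $f\in\{0,1\}^\N$, let $S_f=\{2i+f(i)\mid i\in\N\}$, and take all $S_f$
with $f$ eventually constant. Given a sample $D$, read off an initial segment of
$f$ from $c(D)$. Extend it to $f'$ by repeating its last value (use $0$ if it is
empty), and conjecture $S_{f'}$. This learns the class, and it is cautious because
no $S_f$ properly contains another.

Any learner for the class conjectures $X=S_{0^\infty}$ on some $X[2n]$, and it
conjectures $Y=S_{0^n1^\infty}$ on some $Y[2n+2m]$ with $m\ge1$. Both strings are
prefixes of the target $L=S_{0^n1^m0^\infty}$. The number $2(n+m)\in L$ lies in
$X\setminus Y$, which violates $\Mon$. The number $2(n+m)+1\notin L$ lies in
$Y\setminus X$, which violates $\DMon$.
\end{proof}

\section{Monotonicity}

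In this section we show that combined weak monotonicity is no restriction, and
then we complete the map.

\subsection{Constructing coherent families}

We approximate a coherent family by coherent families of finite sets. The first
string $u$ of each path tries to follow the given hypothesis $H_u$. Since
enumerated elements cannot be withdrawn, $u$ can only redirect its path to a set
that contains the current sets of all strings on the new route. These strings may
have moved on in the meantime, and so they could block $u$ forever.

To prevent this, we ask a string to include the sets of its unrefuted prefixes
whenever it moves. Its new set is then a place to which those prefixes can move as
well. But a prefix may enumerate an infinite proper subset of the target, and the
longer strings may never catch up with it. We therefore waive the demand for all
prefixes up to the last one that was updated in the current stage.

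\begin{theorem}\label{thm:coherent}
For every uniformly r.e.\ family $(H_u)$ there is a coherent, uniformly r.e.\
family $(A_u)$ that learns every language learned by $(H_u)$.
\end{theorem}
\begin{proof}
Each string $u$ has a \emph{current value} $a(u)$, a finite set. Initially
$a(u)=\pos(u)$, which is a coherent family. At any moment, $u$ is a \emph{leader}
if there is no $v\ppre u$ with $u\pre a(v)$.

At stage $s$, we consider all strings of length at most $s$, one at a time, in
length-lexicographic order. When it is the turn of $u$, let $m$ be the number of
times $u$ has acted so far. Let $b$ be the greatest length of a proper prefix of
$u$ that has been updated during stage $s$, with $b=-1$ if there is none. A finite
set $F$ is \emph{admissible} for $u$ if
\begin{enumerate}[label=(A\arabic*),noitemsep]
  \item $u\pre F$ and $H_u^m\subseteq F\subseteq H_u^s$, and
  \item every $v\pre F$ with $|v|>b$ satisfies $a(v)\subseteq F$ or
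  $a(v)\cap\ngt(u)\ne\emptyset$.
\end{enumerate}
If $u$ is a leader and has an admissible set, then $u$ \emph{acts} with the first
such set $F$. This means that we put $a(v)=F$ for all $v$ with $u\pre v\pre F$. We
say that these strings $v$ are \emph{updated}, even if their value stays the same.

\paragraph{Step 1: the construction yields a coherent, uniformly r.e.\ family.}
Suppose the current values are coherent and $u$ acts with $F$. If $u\pre v\pre F$,
then $u\pre v\pre a(v)$ before the action, so $a(v)$ does not meet $\ngt(u)$, and
(A2) gives $a(v)\subseteq F$. Thus values only grow.

Write $a'$ for the values after the action. Clearly $v\pre a'(v)$ for all $v$. Let
$v\pre w\pre a'(v)$. If $v$ is updated, then so is $w$, and both have value $F$. If
$v$ is not updated, then $a(w)=a(v)=a'(v)$, and it remains to see that $w$ is not
updated. Otherwise $u$ and $v$ are both prefixes of $w\pre F$, and $v\ppre u$ since
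$v$ is not updated. Then $u\pre w\pre a(v)$, although $u$ is a leader. So coherence
is preserved.

The current values are computable from the finite list of earlier actions, and only
finitely many $F$ satisfy (A1). To test (A2), choose $w$ with $u\pre w\pre F$ and
$\pos(w)=F$. Condition (A2) for $w$ says $a(w)=F$, and then all longer prefixes of
$F$ have value $F$ by coherence. So only finitely many strings need to be checked,
and the construction is effective.

Let $A_u$ be the union of all values of $u$. This family is uniformly r.e., and
$a(u)$ converges pointwise to $A_u$. Hence $u\pre A_u$. If $u\pre v\pre A_u$, then
from some point on $v\pre a(u)$ and so $a(v)=a(u)$. Hence $A_v=A_u$, and $(A_u)$ is
coherent.

\paragraph{Step 2: if $v$ is updated infinitely often, then $A_v=H_u$ for some
$u\pre v$.}
Infinitely many of these updates are actions of the same $u\pre v$. After each of
them, $H_u^m\subseteq a(v)\subseteq H_u$, where $m$ tends to infinity. As $a(v)$
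only grows, $A_v=H_u$.

\medskip
Now fix a language $L$ learned by $(H_u)$. Write $\lambda_i=L[i]$, and choose $n_0$
with $H_{\lambda_i}=L$ for all $i\ge n_0$.

\paragraph{Step 3: there is $n_1$ with $A_{\lambda_n}\subseteq L$ for all
$n\ge n_1$.}
The initial value of $\lambda_n$ is a subset of $L$, and so is every value assigned
by an action of some $\lambda_i$ with $i\ge n_0$. Suppose that $i<n_0$ and that
$\lambda_i$ ever acts with a set not contained in $L$. Pick $z_i\notin L$ from the
first such set. As values only grow, all later sets with which $\lambda_i$ acts
contain $z_i$ too. None of these actions updates a string $\lambda_n$ with $n>z_i$.
So any $n_1$ above the finitely many $z_i$ will do.

\medskip
By coherence, it suffices to find one $i$ with $A_{\lambda_i}=L$. Assume, towards a
contradiction, that there is none.

\paragraph{Step 4: a leader that stops acting.}
Suppose $\lambda_n$ is updated infinitely often. By Step~2, we have
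$A_{\lambda_n}=H_{\lambda_i}$ for some $i$. This set differs from $L$, so $i<n_0$,
and it has $\lambda_n$ as a prefix. Finitely many sets different from $L$ share only
finitely many prefixes with $L$. Hence there are only finitely many such $n$. Let $k$
be the largest one, with $k=-1$ if there is none.

By Step~3, we can choose $n_2>\max\{k,n_0,n_1\}$ such that, for every $i$,
\begin{equation}\label{eq:refuted}
  A_{\lambda_i}\subseteq L
  \qquad\text{or}\qquad
  A_{\lambda_i}\cap\ngt(\lambda_{n_2})\ne\emptyset .
\end{equation}
As $A_{\lambda_{n_2}}\ne L$, there is a least $n>n_2$ with
$\lambda_n\not\pre A_{\lambda_{n_2}}$. Put $u=\lambda_n$. No $v\ppre u$ has
$u\pre A_v$, because coherence would then give
$A_v=A_{\lambda_{n-1}}=A_{\lambda_{n_2}}$. By pointwise convergence, $u$ is a leader
from some point on.

Since $n>k$, the string $u$ acts only finitely often, say $m$ times. As $H_u=L$, we
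can choose $N\ge n$ with $H_u^m\subseteq\pos(\lambda_N)$. Finally, choose a stage
$s_0\ge n$ from which on $u$ is always a leader and no $\lambda_i$ with $k<i\le N$ is
updated. In particular, $u$ does not act at any stage $s\ge s_0$.

\paragraph{Step 5: there is $j\ge N$ such that}
\begin{equation}\label{eq:offer}
  A_{\lambda_i}\subseteq A_{\lambda_j}
  \quad\text{for all $i$ with $k<i<j$ and $A_{\lambda_i}\subseteq L$.}
\end{equation}

\emph{Case 1: some $\lambda_j$ with $j>N$ is updated at a stage $\ge s_0$.}
Take the least such $j$. Then all $\lambda_i$ with $k<i<j$ have their final values
and are never updated from stage $s_0$ on. Since $j>k$, there is a last update of
$\lambda_j$. It happens at a stage $\ge s_0$ and assigns the set $A_{\lambda_j}$. It
is an action of $\lambda_j$ itself, because an action of a proper prefix would also
update $\lambda_{j-1}$, and $j-1\ge N>k$. At this action we have $b\le k$. A subset
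of $L$ does not meet $\ngt(\lambda_j)$, so (A2) yields \eqref{eq:offer}.

\emph{Case 2: there is no such update.}
Then, for every $i>k$, the set $A_{\lambda_i}$ is either $\pos(\lambda_i)$ or one of
the finitely many finite sets used in actions before stage $s_0$. Choose $j\ge N$
larger than all elements of the latter sets. If $k<i<j$ and
$A_{\lambda_i}\subseteq L$, then
$A_{\lambda_i}\subseteq\pos(\lambda_j)\subseteq A_{\lambda_j}$.

\paragraph{Step 6: the leader $u$ acts again.}
Let $F=A_{\lambda_j}$. This set is finite because $j>k$, and $F\subseteq L=H_u$
because $j\ge n_1$. Choose a stage $s\ge s_0$ so large that $F\subseteq H_u^s$ and
that all updates of the strings $\lambda_i$ with $k<i\le j$ took place before stage
$s$. If $k\ge0$, choose $s$ moreover such that $\lambda_k$ is updated during stage
$s$. This update is an action of a prefix of $\lambda_k$, so it precedes the turn of
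$u$. Hence $b=k$ when it is the turn of $u$ at stage $s$.

We check that $F$ is admissible at this moment. We have $u\pre\lambda_j\pre F$ and
$H_u^m\subseteq\pos(\lambda_N)\subseteq F\subseteq H_u^s$, which is (A1). For (A2),
let $v\pre F$ with $|v|>k$. If $|v|\ge j$, then $a(v)=a(\lambda_j)=F$ by coherence of
the current values. Otherwise $v=\lambda_i$ with $k<i<j$, and $a(v)=A_{\lambda_i}$.
If this set is contained in $L$, then it is contained in $F$ by \eqref{eq:offer}. If
not, it meets $\ngt(\lambda_{n_2})\subseteq\ngt(u)$ by \eqref{eq:refuted}.

So $u$ acts at stage $s$, contrary to the choice of $s_0$.
\end{proof}

\begin{theorem}\label{thm:sd}
We have $[\Inf\G\Bc]=[\tau(\BWMon\Dec)\Inf\Sd\Bc]$, and the learner on the right can
be chosen total. In particular, $[\Inf\G\DWMon\Bc]=[\Inf\G\Bc]$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:coherent} to the family of a given $\Inf\G\Bc$-learner, and
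use Lemmas~\ref{lem:family} and~\ref{lem:coherent}. The converse inclusion is
immediate.
\end{proof}

\subsection{Completing the map}

In this subsection, we abbreviate $[\Inf\G\delta\Bc]$ by $[\delta]$. We use the
following results from \cite[Theorems~5.1, 5.4, 5.7 and~5.11]{Moh22}. First,
$[\Cons]=[\True]$. Second, $[\SMon]$ and $[\DSMon]$ are incomparable, and so are
$[\Mon]$ and $[\DMon]$. Third, both $[\SMon]$ and $[\DSMon]$ are contained in
$[\BMon]$.

\begin{theorem}\label{thm:map}
For any two restrictions $\delta,\delta'$ in Figure~\ref{fig:map}, we have
$[\delta]\subseteq[\delta']$ if and only if they lie in the same box or an upward
path leads from $\delta$ to $\delta'$.
\end{theorem}
\begin{proof}
The equalities come from Theorems~\ref{thm:caut} and~\ref{thm:sd} and from
$[\Cons]=[\True]$. The two lines below $\BMon$ are among the quoted results, and all
other lines hold by definition.

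The quoted results and Lemma~\ref{lem:examples} give $[\delta]\not\subseteq[\delta']$
for the following pairs.
\[
\begin{array}{c|ccccc}
\delta' & \Mon & \DMon & \CautFin & \CautInf & \DSMon\\ \hline
\delta  & \DMon,\ \Caut & \Mon,\ \Caut & \DSMon,\ \CautInf & \DSMon,\ \CautFin & \SMon
\end{array}
\]
For each of these five $\delta'$, every box that is not at or below $\delta'$ is at or
above one of the listed $\delta$. This proves the theorem for these $\delta'$. For any
other $\delta'$, the boxes at or below $\delta'$ are exactly those that are at or below
all of the five that lie above $\delta'$. So the general case follows.
\end{proof}

\section{Consistency}

The learner $g_A$ from Theorem~\ref{thm:sd} ignores all data outside $c(D)$, so it need
not be consistent. We first repair this with the help of the order of the data. Then we
show that the order cannot be dispensed with.

\subsection{Preserving combined weak monotonicity}

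As in \cite[Theorem~6.11]{Moh22}, we replace a hypothesis that misses positive data by
$\pos(\sigma)$, and one that contains negative data by $\N\setminus\ngt(\sigma)$. To
remain conservative, we keep each replacement until the data contradict it.

\begin{theorem}\label{thm:main}
We have $[\Inf\G\Bc]=[\tau(\Cons\,\BWMon\Dec)\Inf\G\Bc]$, and the learner on the right
can be chosen total.
\end{theorem}
\begin{proof}
Let $\La\in[\Inf\G\Bc]$, and let $h$ be the learner for $\La$ from Theorem~\ref{thm:sd}.
Below, $\rho$ and $\sigma$ range over initial segments of informants, and
$B_\sigma=W_{h(\content(\sigma))}$. We call $\sigma$
\begin{itemize}[noitemsep]
  \item \emph{ready} if $\pos(\sigma)\subseteq B_\rho$ for every $\rho\pre\sigma$ with
  $\pos(\rho)=\pos(\sigma)$, and
  \item \emph{poisoned} if some ready $\rho\pre\sigma$ has $\ngt(\rho)=\ngt(\sigma)$ and
  $B_\rho\cap\ngt(\rho)\ne\emptyset$.
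\end{itemize}
Define
\[
  G_\sigma=\begin{cases}
    \N\setminus\ngt(\sigma), & \text{if $\sigma$ is poisoned},\\
    B_\sigma,                & \text{else, if $\sigma$ is ready},\\
    \pos(\sigma),            & \text{otherwise}.
  \end{cases}
\]
If $\sigma$ is ready and not poisoned, then $B_\sigma$ is consistent with $\sigma$. So
$G_\sigma$ is always consistent with $\sigma$. Being ready and being poisoned are r.e.\
properties. We can thus enumerate $G_\sigma$ by listing $\pos(\sigma)$, adding
$B_\sigma\setminus\ngt(\sigma)$ once $\sigma$ is found to be ready, and adding
$\N\setminus\ngt(\sigma)$ once it is found to be poisoned. By s-m-n, there is a total
learner $g$ with $W_{g(\sigma)}=G_\sigma$.

Next, let $\sigma\pre\sigma'$, and let $G_\sigma$ be consistent with $\sigma'$. We show
$G_{\sigma'}=G_\sigma$. By induction, we may assume that $\sigma'$ is one datum longer
than $\sigma$. Note that if a prefix of $\sigma$ witnesses that $\sigma'$ is poisoned,
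then it also witnesses that $\sigma$ is poisoned.

\paragraph{Case 1: $\sigma$ is poisoned.}
Consistency of $G_\sigma$ with $\sigma'$ gives $\ngt(\sigma')=\ngt(\sigma)$. So $\sigma'$
is poisoned, and $G_{\sigma'}=G_\sigma$.

\paragraph{Case 2: $\sigma$ is ready and not poisoned.}
Then $B_\sigma$ is consistent with $\sigma'$, so $B_{\sigma'}=B_\sigma$ because $h$ is
globally $\BWMon$. In particular, $\pos(\sigma')\subseteq B_{\sigma'}$. If
$\rho\pre\sigma$ has $\pos(\rho)=\pos(\sigma')$, then $\pos(\rho)=\pos(\sigma)$, and so
$\pos(\sigma')\subseteq B_\rho$ as $\sigma$ is ready. Thus $\sigma'$ is ready. It is not
poisoned, since neither $\sigma'$ itself nor a prefix of $\sigma$ can be a witness. Hence
$G_{\sigma'}=B_{\sigma'}=G_\sigma$.

\paragraph{Case 3: $\sigma$ is neither ready nor poisoned.}
Consistency of $G_\sigma$ with $\sigma'$ gives $\pos(\sigma')=\pos(\sigma)$, so $\sigma'$
is not ready. Again there is no witness for $\sigma'$ being poisoned. Hence
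$G_{\sigma'}=\pos(\sigma')=G_\sigma$.

\medskip
So $g$ is globally $\Cons$ and $\BWMon$. It is also globally $\Dec$. Indeed, if
$r\le s\le t$ and $G_{I[r]}=G_{I[t]}$, then $G_{I[r]}$ is consistent with $I[t]$. It is
then consistent with $I[s]$, and so it equals $G_{I[s]}$.

Finally, let $I$ be an informant for $L\in\La$, and choose $t_0$ with $B_{I[t]}=L$ for all
$t\ge t_0$. For all sufficiently large $t\ge t_0$, the sequence $\sigma=I[t]$ satisfies
\begin{align*}
  \pos(\sigma)=\pos(I[t_0]) &\ \Rightarrow\ \pos(\sigma)=L,\\
  \ngt(\sigma)=\ngt(I[t_0]) &\ \Rightarrow\ \ngt(\sigma)=\N\setminus L.
\end{align*}
If such a $\sigma$ is poisoned, its witness $\rho$ has $B_\rho\ne L$ and is thus shorter
than $t_0$. Then $\ngt(\sigma)=\ngt(I[t_0])$ and $G_\sigma=L$. If $\sigma$ is neither
poisoned nor ready, the prefix that violates readiness is shorter than $t_0$ for the same
reason. Then $\pos(\sigma)=\pos(I[t_0])$ and $G_\sigma=L$. In the remaining case,
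$G_\sigma=B_\sigma=L$. So $g$ $\Bc$-learns $\La$.
\end{proof}

\begin{corollary}
We have $[\tau(\Cons)\Inf\G\BWMon\Bc]=[\Inf\G\BWMon\Bc]=[\Inf\G\Bc]$.
\end{corollary}

\subsection{Consistent learners that do not see the order}

For classic weak monotonicity, the order of the data is not needed. This is announced
with the map in \cite{Moh22}, while the proof of \cite[Theorem~5.1]{Moh22} constructs a
full-information learner. We include a short set-driven version of that construction.

\begin{theorem}\label{thm:sdwmon}
We have $[\Inf\G\Bc]=[\tau(\Cons\,\WMon)\Inf\Sd\Bc]$.
\end{theorem}
\begin{proof}
Let $(H_u)$ be the family of an $\Inf\G\Bc$-learner for $\La$. For a sample $D$, let
\[
  W_{g(D)}=\pos(D)\cup\bigcup\{H_u^t\mid u\pre c(D),\ t\in\N,\
  H_u^t\cap\ngt(D)=\emptyset\}.
\]
This set is consistent with $D$. If it is consistent with a sample $D'\supseteq D$, then
every $H_u^t$ in the union avoids $\ngt(D')$, so $W_{g(D)}\subseteq W_{g(D')}$.

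Let $L\in\La$. Only finitely many $u\pre L$ have $H_u\not\subseteq L$. For each of them,
pick $z_u\in H_u^t\setminus L$ with $t$ as small as possible. On an informant for $L$,
eventually all $z_u$ lie in $\ngt(D)$ and $H_{c(D)}=L$. From then on, all sets in the union
are subsets of $L$, and all $H_{c(D)}^t$ are among them. Hence $W_{g(D)}=L$.
\end{proof}

For the dual restriction, the order is needed. Intuitively, we leave two numbers unlabeled
and present a long block of positive data behind them. A consistent learner that does not
see the order is eventually forced to conjecture an element it has not been shown. We then
build a language that contains the block but not this element.

\begin{theorem}\label{thm:sep}
There is a class $\La\in[\Inf\Sd\Ex]$ of recursive languages such that
$\La\notin[\Inf\Psd\Cons\,\delta\,\Bc]$ for every $\delta\in\{\DWMon,\BWMon,\Dec,\NU\}$.
\end{theorem}
\begin{proof}
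Call a string \emph{gap-free} if it ends in $1$ and has no two consecutive zeros after its
first $1$. Let $\La$ consist of
\begin{itemize}[noitemsep]
  \item all recursive $L$ that have infinitely many gap-free prefixes and satisfy
  $W_{\min L}=L$, and
  \item all sets $u001^\infty$ and $u001^k0^\infty$, where $u$ is gap-free and $k\in\N$.
\end{itemize}
To learn $\La$ from a sample $D$, inspect $v=c(D)$. If $v$ contains no $1$, output $0$. If
there are no two consecutive zeros after its first $1$, output the position of that $1$.
Otherwise $v=u00w$ for a unique gap-free $u$. If $w$ contains no $0$, output a fixed label
for $u001^\infty$. If $1^k0\pre w$, output a fixed label for $u001^k0^\infty$. This shows
$\La\in[\Inf\Sd\Ex]$.

Suppose that a $\Psd$-learner $g$ $\Cons\,\delta\,\Bc$-learns $\La$. For a sample $D$, let
$G_D=W_{g(D,|D|)}$, with $G_D=\emptyset$ if $g(D,|D|)$ is undefined. For all $L\in\La$ and
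all samples $D\subseteq D'$ with which $L$ is consistent, we have
\begin{enumerate}[label=(S\arabic*),noitemsep]
  \item $G_{L[n]}=L$ for all but finitely many $n$,
  \item $\pos(D)\subseteq G_D$, and
  \item if $G_D=L$, then $G_{D'}\subseteq L$.
\end{enumerate}
Here (S1) is $\Bc$-learning on the canonical informant. For (S2) and (S3), take an informant
for $L$ that first lists $D$ and then $D'\setminus D$, both without repetitions. Then (S2)
follows from $\Cons$. Further, (S3) follows from $\DWMon$, and it also follows from $\NU$
together with $\Bc$. Each of the four choices of $\delta$ implies $\DWMon$ or $\NU$.

Given $e$, we compute gap-free strings $u_0\ppre u_1\ppre\cdots$, starting with $u_0=0^e1$.
Suppose $u_i$ is defined and has length $n$. For $m\ge n+2$, let
\[
  D_{i,m}=u_i\cup\{(x,1)\mid n+2\le x<m\}.
\]
Search for $m\ge n+2$ and $z\in G_{D_{i,m}}\setminus\pos(D_{i,m})$. If they are found, extend
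$u_i$ to a string $u_{i+1}$ of length $\max\{m,z+2\}$. All new bits are $1$, except for the bit
at position $z$ in case $z\ge n$. Then $u_{i+1}$ is gap-free, contains $D_{i,m}$ and has
$z\in\ngt(u_{i+1})$. By Kleene's Recursion Theorem, we can fix $e$ such that $W_e$ is the union
of $\pos(u_i)$ over all $i$ for which $u_i$ is defined.

\paragraph{Case 1: the search does not succeed for some $u_i$.}
Let $n=|u_i|$ and $C=u_i001^\infty\in\La$. By (S1), there is $m\ge n+2$ with $G_{C[m]}=C$. The
finite set $F=\pos(D_{i,m})=u_i001^{m-n-2}0^\infty$ also belongs to $\La$, and it is consistent
with $D_{i,m}\subseteq C[m]$. By (S2) and the failure of the search, $G_{D_{i,m}}=F$. Now (S3)
gives $C=G_{C[m]}\subseteq F$, although $C$ is infinite.

\paragraph{Case 2: all $u_i$ are defined.}
Then $L=W_e$ has all $u_i$ as prefixes. It is recursive and has minimum $e$, so $L\in\La$. By
(S1), there is $i$ with $G_{u_i}=L$. Let $m$ and $z$ be the numbers found for $u_i$. As $L$ is
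consistent with $D_{i,m}\supseteq u_i$, (S3) gives $G_{D_{i,m}}\subseteq L$. But $z$ lies in
$G_{D_{i,m}}$ and not in $L$.

\medskip
Both cases are contradictory, so there is no such learner $g$.
\end{proof}

No indexed family can replace $\La$ in this theorem. For such a family, conjecturing the first
member that is consistent with the data is set-driven, consistent and conservative on all target
languages.

\section{Further research}

Figure~\ref{fig:map} compares single restrictions, and most conjunctions remain to be located. For
instance, we do not know whether monotone learners can be made semantically conservative while
staying monotone, or whether cautious learners from informants can be made consistent while staying
cautious.

Theorem~\ref{thm:sep} also opens a second map, for learners that are both consistent and set-driven.
There, $\DWMon$, $\BWMon$, $\Dec$ and $\NU$ are all proper restrictions. We have not determined
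whether they differ from each other.

\end{document}
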